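# Control Energy and Evacuation Time: Input Placement in Networks with Randomly Perturbed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph distances are known to bound the energy needed to control a network from below, but a placement rule needs an upper bound. We give matching bounds for the volume metric. Consider a network with state matrix $-I+S$, $\|S\|\le q<1$, whose edge and loop weights are independent with bounded densities. Put a token on each target node and move the tokens to the driver nodes, with at most one token on a node at any time. For any given drivers and targets, with probability at least $1-\delta$, the normalized negative log-determinant of the steady-state output Gramian equals the least total evacuation time up to constant factors. The constants depend only on $q$, $\delta$ and the density bound. The graph may be directed or undirected, finite or locally finite. On finite undirected graphs of bounded degree, this gives a polynomial-time placement that reads only the graph. With a small fraction of additional drivers, it comes within a constant factor of the optimal volume cost with probability at least $1-\delta$. We also obtain bounds for the optimal worst-case energy, which do not match in general.

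**Keywords:** Networks; Linear optimal control; Controllability Gramian; Dynamic flows; Facility location.

## 1 Introduction

The energy needed to steer $k$ target nodes of a linear network from $m$ driver nodes is described by the output controllability Gramian $\bar W$. Klickstein and Sorrentino [1] computed this matrix for lattices. For a chain with one driver, they bounded two energy metrics from below using the distance to the furthest target. They proposed that driver nodes could therefore be chosen by solving a discrete location problem on the graph. In later work they found numerically that a facility location cost correlates with $-\log\det\bar W$ [2]. Related rules shorten the longest control chain [3,4]. A second known obstruction is a large number of controlled nodes per driver [5,6,7].

Lower bounds cannot show that a placement is good. The upper bounds that we know for general graphs require numerical information about the weights, such as the Gramians of subnetworks [5] or a robust coupling constant [8]. Greedy methods have guarantees, but they evaluate many ill-conditioned Gramians [9,10]; see [11] for a recent survey. Structural theory uses only the graph, but it concerns ranks and not energies [12,13].

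Our first contribution is a combinatorial quantity that determines the order of the volume metric. Let $\tau$ be the least total time needed to evacuate one token from each target through the drivers, when each node holds one token at a time. For uniformly damped networks with independent random weights, with probability at least $1-\delta$,

$$
c_q\,\tau\;\le\;-\log\det(\bar W/\Lambda)\;\le\;C_q\log(\rho/\delta)\,\tau .
$$

Here $\rho$ bounds the densities of the weights, and $c_q,C_q,\Lambda$ depend only on the damping. The same law holds for the product of the $j$ largest eigenvalues, for each $j$. Distances, driver loads and internal bottlenecks all delay an evacuation, and the theorem shows that nothing else affects the order of the volume cost.

Our second contribution is a provable form of the proposal in [1]. On graphs of bounded degree, an approximate $m$-median solution becomes optimal up to a constant factor once a small fraction of extra drivers is used to split its overloaded clusters. Without the splitting, distance-based placement can lose a factor that is polynomial in $k$, even on a perturbed square lattice.

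Section 2 introduces the model. Section 3 proves the energy law. Section 4 applies it to input placement, and Section 5 discusses its limits.

## 2 Preliminaries

### 2.1 Networks and Linear Dynamics

Let $(\mathcal V,\mathcal E)$ be a finite or countable directed graph with finite in-degrees and out-degrees. Loops are not listed in $\mathcal E$. Let $\mathcal D$ and $\mathcal T$ be finite nonempty sets of driver and target nodes, which may overlap, and let $k=|\mathcal T|$. On $\ell^2(\mathcal V)$ consider

$$
\dot{\mathbf x}=A\mathbf x+B\mathbf u,\qquad \mathbf y=\Pi\mathbf x,\qquad A=-I+S .
$$

The columns of $B$ are the unit vectors of the drivers, and $\Pi$ restricts a vector to $\mathcal T$. The matrix $S$ is real, and for $x\ne y$ we have $S_{xy}=0$ unless $(y,x)\in\mathcal E$.

The *free weights* are the loop weights $S_{xx}$, one for every node, and the edge weights. We also allow the *undirected model*, in which $\mathcal E$ and $S$ are symmetric and $S_{xy}=S_{yx}$ is one free weight. All proofs cover both models.

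**Assumption 1 (Damping).** $\|S\|\le q$, where $0<q<1$.

**Assumption 2 (Random weights).** The free weights are independent random variables with densities bounded by some $\rho\ge1$.

When both are imposed, Assumption 1 is to hold almost surely.

**Remark 1.** Take a lattice from [1] with coupling set $\mathcal N$ and weights $\psi$. Rescale time so that $\psi(\mathbf 0)=-1$, and suppose $q_0=\sum_{\mathbf n\ne\mathbf 0}|\psi(\mathbf n)|<1$. Add independent noise, uniform on $[-\sigma,\sigma]$, to every weight. If $q_0+|\mathcal N|\sigma<1$, both assumptions hold with $q=q_0+|\mathcal N|\sigma$ and $\rho=\max\{1,1/(2\sigma)\}$. Our constants will grow only like $\log(1/\sigma)$ as the noise shrinks.

The steady-state output Gramian is

$$
\bar W=\int_0^\infty \Pi e^{At}BB^Te^{A^Tt}\Pi^T\,dt ,
$$

with eigenvalues $\lambda_1\ge\dots\ge\lambda_k\ge0$. The infimum of $\int\|\mathbf u\|^2$ over inputs that move the output from rest to the $i$th unit eigenvector is $1/\lambda_i$. Put

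$$
\Lambda=\frac1{q^2(1-q^2)},\qquad \omega_i=\log\frac{\Lambda}{\lambda_i},\qquad 
\Omega(\mathcal D)=\sum_{i=1}^k\omega_i=-\log\det\frac{\bar W}{\Lambda}.
$$

We call $\Omega$ the *volume cost*. The normalization makes each $\omega_i$ positive, by Theorem 1(a) below, and does not change which placement is optimal.

### 2.2 Evacuation

**Definition 1 (Schedule).** A schedule for $X\subseteq\mathcal T$ assigns to each $x\in X$ a sequence of nodes $y^x_1,\dots,y^x_{t_x}$ such that:

1. $y_1^x=x$ and $y^x_{t_x}\in\mathcal D$;
2. either $y^x_{s+1}=y^x_s$ or $(y^x_{s+1},y^x_s)\in\mathcal E$;
3. $y^x_s\ne y^{x'}_s$ whenever $x\neq x'$ and $s\le\min(t_x,t_{x'})$.

Thus a token waits or moves against an edge, and leaves the network at a driver after time $t_x$.

**Definition 2 (Evacuation times).** Over all schedules for all $j$-element subsets of $\mathcal T$, let $\tau_j$ be the minimum of $\sum_x t_x$ and $\theta_j$ the minimum of $\max_x t_x$. Both are infinite if there is no such schedule. Write $\tau(\mathcal D)=\tau_k$.

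The number $\tau_j$ is the value of a minimum-cost flow in a time-expanded graph [14]. Choosing exits to minimize evacuation times is known as sink location [15].

### 2.3 The Gramian and the Kalman Matrix

Let $K=[\Pi B,\ \Pi SB,\ \Pi S^2B,\dots]$. Its entry in row $x\in\mathcal T$ and column $(a,n)$, where $a\in\mathcal D$ and $n\ge0$, is $(S^n)_{xa}$.

**Lemma 1.** Under Assumption 1 there are $b\ge1$ and $\gamma\in(0,1)$, depending only on $q$, such that every unit vector $c\in\mathbb R^{\mathcal T}$ satisfies

$$
c^T\bar Wc\le\|K^Tc\|^2\le b\,(c^T\bar Wc)^\gamma. \tag{1}
$$

Consequently the eigenvalues $\mu_1\ge\dots\ge\mu_k$ of $KK^T$ satisfy $\lambda_i\le\mu_i\le b\lambda_i^\gamma$.

**Proof.** Put $f_n=B^T(S^T)^n\Pi^Tc$, so that $\|f_n\|\le q^n$ and $\|K^Tc\|^2=\sum\|f_n\|^2$. With $p_n(t)=e^{-t}t^n/n!$,

$$
g(t):=B^Te^{A^Tt}\Pi^Tc=\sum_n p_n(t)f_n,\qquad \eta^2:=c^T\bar Wc=\int_0^\infty\|g\|^2dt .
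$$

Since $\sum_np_n(t)=1$ and $\int_0^\infty p_n\,dt=1$, Jensen's inequality gives the first inequality in (1).

The function $f(w)=\sum w^nf_n$ is analytic for $|w|<1/q$. For $|w|\le 2/(1+q)$ its norm is at most $M=(1+q)/(1-q)$. If $\operatorname{Re}z>0$ and $w=1/(1+z)$, then

$$
\|wf(w)\|=\Big\|\int_0^\infty e^{-zt}g(t)\,dt\Big\|\le\frac{\eta}{\sqrt{2\operatorname{Re}z}} .
$$

On the disc $|w-\frac14|\le\frac18$ we have $|w|\ge\frac18$ and $\operatorname{Re}z\ge\frac53$. Hence $\|f\|\le5\eta$ there.

Consider the harmonic function in the region between this disc and the circle $|w|=2/(1+q)$ that equals $1$ on the inner boundary and $0$ on the outer one. Let $\gamma\in(0,1)$ be its minimum on $|w|=1$. Since $\log\|f\|$ is subharmonic, the maximum principle gives

$$
\|f(w)\|\le M\min(1,5\eta/M)^\gamma\qquad(|w|=1).
$$

Parseval's identity now gives the second inequality with $b=25M^2$. The eigenvalue statement follows from the min–max principle. ∎

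## 3 The Energy Law

A nonzero minor of $K$ yields a schedule. This is the dynamic graph bound of Murota and Poljak [12]. The converse is the difficulty: the same weights act at every time step, so different schedules can cancel in a determinant. We first replace a schedule by a more rigid object, at the price of a factor six. We then use the loop weights to isolate a term that cannot cancel.

### 3.1 Peeling the Targets

A *route* of length $l-1$ is a sequence of distinct nodes $y_1,\dots,y_l$ with $(y_{s+1},y_s)\in\mathcal E$ and $y_l\in\mathcal D$. We allow $l=1$.

**Definition 3 (Peeling).** A peeling of $X\subseteq\mathcal T$ is an ordered partition $X_1,\dots,X_N$ of $X$, with empty parts allowed, together with a family of node-disjoint routes for each $j$. The $j$th family has one route starting at each node of $X_j$, and it avoids $X_{>j}=\bigcup_{i>j}X_i$. If $L$ is the total length of all routes, the *cost* of the peeling is $\sum_jj|X_j|+L$.

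**Lemma 2.** If $X$ has a schedule with $\sum_xt_x=\tau$, then it has a peeling of cost at most $6\tau$.

**Proof.** Erase the waits and cycles from the sequence of token $x$. This leaves a route $\pi_x$ of length less than $t_x$. By condition 3 of Definition 1,

$$
\text{each node lies on at most $h$ of the routes $\pi_x$ with $t_x\le h$.} \tag{2}
$$

We work in the finite graph formed by these routes.

Let $R_1=X$. In round $j$, consider families of node-disjoint routes that start in $R_j$ and contain no other node of $R_j$. Choose one that maximizes

$$
j\cdot(\text{number of routes})-(\text{total length}). \tag{3}
$$

Let $X_j$ be its set of starting nodes and $L_j$ its total length, and put $R_{j+1}=R_j\setminus X_j$. With $h=\lfloor j/3\rfloor$ and $Y_j=\{x\in R_j:t_x\le h\}$, we claim that

$$
j|X_j|-L_j\ge2|Y_j|. \tag{4}
$$

If $h=0$, then $Y_j$ is empty and the empty family proves (4). Otherwise, for each $x\in Y_j$, send $1/h$ units of flow along the part of $\pi_x$ that begins at its last node in $R_j$. This flow goes from $R_j$ to $\mathcal D$ and uses no step that enters $R_j$. By (2), it passes at most one unit through each node. Its value is $|Y_j|/h$ and its total length is at most $|Y_j|$. Its objective (3) is therefore at least $(j/h-1)|Y_j|\ge2|Y_j|$.

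A minimum-cost flow problem with unit node capacities has an integral optimum [14]. After its cycles are discarded, such an optimum is an admissible family of routes. This proves (4).

Once $j\ge3\max_xt_x$ we have $Y_j=R_j$, and (4) forces each round to remove a node. The process therefore ends, and it produces a peeling.

Let $\Sigma=\sum_jj|X_j|=\sum_j|R_j|$. A node $x$ belongs to $R_j\setminus Y_j$ only if $j<3t_x$. Hence $\sum_j|Y_j|\ge\Sigma-3\tau$. Summing (4) gives $\Sigma-L\ge2\Sigma-6\tau$, that is, $\Sigma+L\le6\tau$. ∎

### 3.2 A Minor of Low Degree

Disjoint paths certify the generic rank of a transfer matrix at one frequency [13]. The next lemma gives each round of a peeling its own frequency and combines the certificates.

**Lemma 3.** Suppose $X$ has a peeling of cost $\kappa$. Then there are $|X|$ columns $(a_i,n_i)$ of $K$, with $\sum_i(n_i+1)\le\kappa$, such that

$$
\det\big[(S^{n_i})_{xa_i}\big]_{x\in X,\ 1\le i\le|X|}
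$$

is a nonzero polynomial in the free weights.

**Proof.** It suffices to prove this after some weights have been set to zero, so we may assume that $\mathcal V$ is the finite set of nodes on the routes. Let $D_j$ be the set of last nodes of the $j$th family. Then $|D_j|=|X_j|$ and $D_j\cap X_{>j}=\emptyset$.

Introduce indeterminates $\epsilon_1,\dots,\epsilon_N$ and put $w_j=1-\epsilon_j$. We use formal power series in the free weights with coefficients in $\mathbb Q[\epsilon]$. The *order* of a series is its lowest total degree in the weights, and the zero series has infinite order.

*Step 1: a generating function.* Let $F$ be the determinant with rows $x\in X$, columns $(j,a)$ for $a\in D_j$, and entries $[(I-w_jS)^{-1}]_{xa}$. By multilinearity,

$$
F=\sum_{(n_{j,a})}\ \prod_{j,a}w_j^{\,n_{j,a}}\ \det\big[(S^{n_{j,a}})_{xa}\big].
$$

Each determinant on the right is homogeneous of degree $\sum n_{j,a}$, and it vanishes if a column is repeated. It is therefore enough to show that

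$$
\operatorname{ord}F\le\kappa-|X|=\sum_j(j-1)|X_j|+L. \tag{5}
$$

*Step 2: a change of variables.* Define

$$
u_y=\frac{S_{yy}}{1-S_{yy}},\qquad Q=\operatorname{diag}\big(\sqrt{1-S_{yy}}\big),\qquad H=Q^{-1}(S-\operatorname{diag}S)Q^{-1}.
$$

The matrix $H$ has the off-diagonal pattern of $S$, and it is symmetric in the undirected model. Each new variable equals the corresponding old one plus terms of higher degree. Orders are therefore the same in both sets of variables. Direct multiplication gives

$$
I-w_jS=QM_jQ,\qquad M_j=I+\epsilon_j\operatorname{diag}(u)-w_jH .
$$

The diagonal entries of $Q$ and the determinants $\det M_j$ have constant term $1$, so multiplying by them does not change orders.

Write $M[Y,Z]$ for the submatrix with rows $Y$ and columns $Z$. Expand $F$ along its $N$ groups of columns and use Jacobi's identity

$$
\det M_j\cdot\det\big(M_j^{-1}[Z,D_j]\big)=\pm\det M_j[\mathcal V\setminus D_j,\mathcal V\setminus Z].
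$$

We find that $F$ has the same order as the polynomial

$$
P=\sum_{(Z_1,\dots,Z_N)}\pm\prod_j\det M_j[\mathcal V\setminus D_j,\ \mathcal V\setminus Z_j], \tag{6}
$$

where the sum runs over ordered partitions of $X$ with $|Z_j|=|X_j|$.

*Step 3: isolating one partition.* Regard $P$ as a polynomial in $(\epsilon,u)$ whose coefficients are polynomials in $H$. We compute the coefficient of

$$
\mathfrak m=\prod_j\ \prod_{x\in X_{>j}}\epsilon_ju_x .
$$

This monomial has degree $\sum_j(j-1)|X_j|$ in $u$, and the same degree in $\epsilon$. Every $u_x$ in (6) comes with a factor $\epsilon_j$. So no factor $\epsilon_j$ of $\mathfrak m$ can come from $w_jH$, and we may replace $w_j$ by $1$.

A term contributing to $\mathfrak m$ selects $\epsilon_ju_x$ from the diagonal of $M_j$ for some set $J$ of pairs $(j,x)$. No pair can be selected twice. The index $j$ must occur in exactly $|X_{>j}|$ pairs. A node of $X_i$ must occur in exactly $i-1$ pairs, and no node outside $X$ occurs.

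In particular, only nodes of $X_{>1}$ occur, so the index $1$ is paired with all of them. After these pairs are removed, only nodes of $X_{>2}$ occur, so the index $2$ is paired with all of them. Continuing,

$$
J=\{(j,x):x\in X_{>j}\}.
$$

(This is the classical fact that a Ferrers matrix is determined by its row and column sums [16].)

The entry $(x,x)$ is present in the $j$th factor of (6) only if $x\notin Z_j$. Hence $Z_j\cap X_{>j}=\emptyset$ for every $j$. Since $|Z_j|=|X_j|$, this forces $Z_1=X_1$, then $Z_2=X_2$, and so on. With $\mathcal V_j=\mathcal V\setminus X_{>j}$, the coefficient of $\mathfrak m$ is therefore

$$
\pm\prod_j\det\,(I-H)[\mathcal V_j\setminus D_j,\ \mathcal V_j\setminus X_j]. \tag{7}
$$

*Step 4: no factor vanishes.* The routes of round $j$ lie in $\mathcal V_j$. Send each nonfinal node of a route to its successor, and fix all nodes outside the routes. This is a bijection from the rows to the columns of the $j$th determinant in (7). It contributes $\pm\prod H_{y_sy_{s+1}}$, where the product is over all steps of these routes.

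No other bijection gives this monomial. This is immediate in the directed model. In the undirected model, the column of the first node $y_1$ of a route is absent, so the first edge must be used as the entry $(y_1,y_2)$. Column $y_2$ is then taken, so the second edge must be used as $(y_2,y_3)$, and so on.

Thus (7) is nonzero and has order at most $L$. Adding the $u$-degree of $\mathfrak m$ proves (5). ∎

### 3.3 The Main Theorem

A nonzero polynomial is unlikely to be very small. We use the following elementary estimate, which follows the usual leading-coefficient argument for the Mahler measure. See [17] for related inequalities.

**Lemma 4.** Let $P$ be a nonzero polynomial with integer coefficients and degree at most $e$. Let $\xi_1,\dots,\xi_r$ be independent with densities at most $\rho\ge1$, and let $0<\delta<1$. Then $|P(\xi)|\ge(\delta^2/(8\rho))^e$ with probability at least $1-\delta$.

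**Proof.** Put $P_r=P$. Let $d_i$ be the degree of $P_i$ in $\xi_i$, and let $P_{i-1}$ be its leading coefficient in that variable. Then $P_0$ is a nonzero integer and $d=\sum d_i\le e$. The case $d=0$ is trivial. Otherwise, almost surely,

$$
|P(\xi)|=|P_0|\prod_i\prod_{l=1}^{d_i}|\xi_i-\zeta_{il}|,
$$

where the complex roots $\zeta_{il}$ depend only on $\xi_1,\dots,\xi_{i-1}$. For every fixed $\zeta\in\mathbb C$,

$$
\mathbb E|\xi_i-\zeta|^{-1/2}\le\rho\int_{-1/(2\rho)}^{1/(2\rho)}|s|^{-1/2}ds=\sqrt{8\rho}.
$$

The arithmetic–geometric mean inequality gives $\mathbb E|P|^{-1/(2d)}\le\sqrt{8\rho}$. Markov's inequality completes the proof. ∎

**Theorem 1 (Energy law).** Fix the graph, $\mathcal D$, $\mathcal T$ and $1\le j\le k$. Put $c_q=2\log(1/q)$.

(a) For all weights satisfying Assumption 1,

$$
\sum_{i=1}^j\omega_i\ge c_q\tau_j\qquad\text{and}\qquad\omega_j\ge c_q\theta_j .
$$

(b) Under Assumptions 1 and 2, for $0<\delta\le\frac12$, with probability at least $1-\delta$,

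$$
\sum_{i=1}^j\omega_i\le C_q\log(\rho/\delta)\,\tau_j ,
$$

where $C_q$ depends only on $q$.

**Proof.** (a) If $\operatorname{rank}K<j$, then $\omega_j=\infty$ by Lemma 1, and there is nothing to prove. Otherwise scan the columns of $K$ in nondecreasing order of $n$, keeping each one that is independent of its predecessors. Let $(a_1,n_1),\dots,(a_j,n_j)$ be the first $j$ columns kept.

The columns with $n<n_i$ span a space of dimension at most $i-1$. A unit vector $c$ orthogonal to them satisfies

$$
\|K^Tc\|^2\le\sum_{n\ge n_i}q^{2n}=\Lambda q^{2(n_i+1)}.
$$

By the min–max principle and Lemma 1,

$$
\omega_i\ge c_q(n_i+1). \tag{8}
$$

This truncation argument is of the kind used in [5].

Some $j\times j$ minor on the chosen columns is nonzero; let $X$ be its set of rows. Form the acyclic graph with arcs $(y,s)\to(y',s+1)$ of weight $S_{yy'}$, for $y'=y$ or $(y',y)\in\mathcal E$. Then $(S^n)_{xa}$ is the total weight of the paths from $(x,1)$ to $(a,n+1)$.

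Lindström's lemma [18] states that a determinant of such path sums is a signed sum over families of node-disjoint paths joining the sources to the sinks. At least one such family therefore exists. It is a schedule for $X$ with durations $n_1+1,\dots,n_j+1$, so (8) gives both claims.

(b) We may assume $\tau_j<\infty$. Apply Lemmas 2 and 3 to an optimal schedule. This gives a $j\times j$ minor $P$ of $K$, chosen without reference to the values of the weights, that is a nonzero integer polynomial of degree at most $6\tau_j$.

The absolute value of a $j\times j$ minor is at most the product of the $j$ largest singular values. By Lemma 4, with probability at least $1-\delta$,

$$
\mu_1\cdots\mu_j\ge P^2\ge\big(\delta^2/(8\rho)\big)^{12\tau_j}.
$$

Lemma 1 then gives

$$
\sum_{i\le j}\omega_i\le j\log\Lambda+\frac{j\log b+12\tau_j\log(8\rho/\delta^2)}{\gamma}.
$$

Since $j\le\tau_j$ and $\log(\rho/\delta)\ge\log2$, this is the required bound. ∎

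**Corollary 1.** On the event in Theorem 1(b), for every $i\le j$,

$$
c_q\theta_i\le\omega_i\le C_q\log(\rho/\delta)\,\frac{j}{j-i+1}\,\theta_j .
$$

**Proof.** The $\omega_i$ are positive and nondecreasing, and $\tau_j\le j\theta_j$. ∎

For example, suppose $2i\le k$. Up to constants, $\omega_i$ lies between the time needed to evacuate $i$ targets and the time needed to evacuate $2i$ targets.

**Remark 2.** Part (b) fails without randomness. On the uniform chain with a driver at $0$ and targets at $\pm1$, we have $\tau=5$, but symmetry makes $\bar W$ singular. Nor can $\omega_k$ be bounded by a constant times $\theta_k$. Take many disjoint copies of the three-node path, driven at the center and targeted at the ends, with independent uniform perturbations. Then $\theta_k=3$. As the number of copies grows, some copy is arbitrarily close to symmetric, so $\omega_k\to\infty$ in probability.

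## 4 Input Placement

In this section all out-degrees are at most $\Delta\ge1$, and $1\le m\le k$. Let $\operatorname{dist}(\mathcal D,x)$ be the length of a shortest directed path from $\mathcal D$ to $x$. The optimal values of the median and center problems are

$$
\mathrm{Med}_m=\min_{|\mathcal D|\le m}\sum_{x\in\mathcal T}\operatorname{dist}(\mathcal D,x),\qquad
\mathrm{Rad}_m=\min_{|\mathcal D|\le m}\max_{x\in\mathcal T}\operatorname{dist}(\mathcal D,x).
$$

We assume that they are finite.

**Lemma 5 (Splitting).** Suppose every target is reachable from $\mathcal D_0$, and let $r\ge1$ be an integer. Using only the graph, one can add at most $r$ drivers so that $\mathcal T$ has a schedule with

$$
t_x\le\operatorname{dist}(\mathcal D_0,x)+1+\Delta k/r\qquad(x\in\mathcal T).
$$

**Proof.** Take a shortest-path forest from $\mathcal D_0$ to the targets, and put $h=\lceil k/r\rceil$. Process its nodes from the leaves upward. Whenever the subtree still attached at a node contains at least $h$ targets, make that node a driver and detach the subtree. This happens at most $k/h\le r$ times. Every resulting tree has a driver at its root and contains at most $1+\Delta(h-1)\le1+\Delta k/r$ targets.

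In one such tree, number the targets so that their depths satisfy $d_1\le d_2\le\cdots$. Token $i$ waits $i-1$ steps and then moves directly to the root. Its duration is $t_i=d_i+i$, and its depth at time $s$ is $\min(d_i,t_i-s)$.

We check that tokens $i<i'$ never meet. If $s\ge i'$, their depths are $t_i-s<t_{i'}-s$. If $s<i'$, token $i'$ is still at its starting node, of depth $d_{i'}\ge d_i$. Token $i$ can have that depth only while it is at its own starting node, which is a different node. ∎

### 4.1 The Volume Cost

**Theorem 2.** Let $\Phi_m=\mathrm{Med}_m+k^2/m$.

(a) Under Assumption 1, every set of at most $m$ drivers has $\Omega\ge c_q\Phi_m/3$.

(b) Let $\mathcal D_0$ have at most $m$ nodes and total distance to the targets at most $\beta\,\mathrm{Med}_m$, where $\beta\ge1$. For $0<\alpha\le1$, let $\mathcal D$ be obtained from Lemma 5 with $r=\lceil\alpha m\rceil$. Under Assumptions 1 and 2, for $0<\delta\le\frac12$, with probability at least $1-\delta$,

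$$
\Omega(\mathcal D)\le\Gamma\,\Phi_m\le\frac{3\Gamma}{c_q}\min_{|\mathcal D'|\le m}\Omega(\mathcal D'),\qquad
\Gamma=C_q\log(\rho/\delta)\Big(\beta+\frac{2\Delta}{\alpha}\Big).
$$

The minimum is taken with full knowledge of the weights.

**Proof.** Every schedule has total time at least $\mathrm{Med}_m$. Tokens that leave through the same driver do so at different times. If $k_a$ tokens leave through $a$, the total time is at least $\sum_ak_a^2/2\ge k^2/(2m)$. Hence $\tau\ge\Phi_m/3$, and Theorem 1(a) proves (a).

For the set in (b), Lemma 5 and $k\le k^2/m$ give

$$
\tau(\mathcal D)\le\beta\,\mathrm{Med}_m+k+\frac{\Delta k^2}{\alpha m}\le\Big(\beta+\frac{2\Delta}\alpha\Big)\Phi_m .
$$

This set does not depend on the weights, so Theorem 1(b) applies. The last inequality follows from (a), which holds for all driver sets simultaneously. ∎

On a finite undirected graph, a set $\mathcal D_0$ with $\beta=20/3$ can be found in polynomial time [19]. The whole placement then takes polynomial time and never evaluates a Gramian.

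### 4.2 The Worst-Case Energy

We use the dual set sparsification lemma of Boutsidis, Drineas and Magdon-Ismail, with the standard basis as the second set of vectors.

**Lemma 6 ([20]).** Suppose $v_1,\dots,v_k\in\mathbb R^m$ satisfy $\sum v_iv_i^T=I$, and let $m<r\le k$. There are weights $0\le s_i\le(1+\sqrt{k/r})^2$, at most $r$ of them nonzero, with $\sum s_iv_iv_i^T\succeq(1-\sqrt{m/r})^2I$.

**Corollary 2.** Let $\Psi_m=\mathrm{Rad}_m+k/m$. Under Assumption 1, every set of at most $m$ drivers has $\omega_k\ge c_q\Psi_m/2$. Under Assumptions 1 and 2, for $0<\delta\le\frac12$, with probability at least $1-\delta$ there is a set of at most $6m$ drivers, which may depend on the weights, with

$$
\omega_k\le C'_q\,\Delta\log(\rho/\delta)\,\frac km\,\Psi_m .
$$

Here $C_q'$ depends only on $q$.

**Proof.** The lower bound follows from $\theta_k\ge\max(\mathrm{Rad}_m,k/m)$.

If $k\le4m$, drive every target. Then $\|K^Tc\|\ge\|c\|$, and (1) gives $\lambda_k\ge b^{-1/\gamma}$.

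Suppose $k>4m$. Apply Lemma 5 with $r=m$ to an optimal center solution. This gives a set $\mathcal D_1$ of at most $2m$ drivers with $\tau(\mathcal D_1)\le2\Delta k\Psi_m$. By Theorem 1(b), with probability at least $1-\delta$,

$$
\omega_{k-m}(\mathcal D_1)\le\frac{\Omega(\mathcal D_1)}{m}\le2\Delta C_q\log(\rho/\delta)\,\frac km\,\Psi_m. \tag{9}
$$

Let $\mathcal B$ be the span of the last $m$ eigenvectors of $\bar W(\mathcal D_1)$. Apply Lemma 6, with $r=4m$, to the rows of an orthonormal basis matrix of $\mathcal B$. The weights are at most $k/m$. Their support is therefore a set $\mathcal D_2\subseteq\mathcal T$ of at most $4m$ nodes such that

$$
\|c'|_{\mathcal D_2}\|\ge\nu\|c'\|\quad(c'\in\mathcal B),\qquad\nu=\tfrac12\sqrt{m/k}.
$$

Write a unit vector as $c=c'+c''$, with $c'\in\mathcal B$ and $c''\perp\mathcal B$. If $\|c''\|\ge\nu/4$, then

$$
c^T\bar W(\mathcal D_1)c\ge\lambda_{k-m}(\mathcal D_1)\,\nu^2/16 .
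$$

Otherwise $\|c|_{\mathcal D_2}\|\ge3\nu/4-\nu/4=\nu/2$, and (1) gives

$$
c^T\bar W(\mathcal D_2)c\ge\big(\nu^2/(4b)\big)^{1/\gamma}.
$$

The Gramian of $\mathcal D_1\cup\mathcal D_2$ dominates both Gramians. Together with (9), this proves the claim. ∎

### 4.3 Perturbed Nearest Neighbor Lattices

In both examples the weights satisfy Assumptions 1 and 2. The conclusions hold with probability at least $1-\delta$, with constants depending on $d,q,\rho,\delta$.

**Example 1 (A grid of targets).** In $\mathbb Z^d$, let $\mathcal T=\{0,\ell,\dots,(n-1)\ell\}^d$, so that $k=n^d$, and let $2\le m\le k/2$. Then $\mathrm{Med}_m$ has order $k\ell(k/m)^{1/d}$. The upper bound comes from dividing the grid into boxes. The lower bound holds because a driver has at most $(2R/\ell+1)^d$ targets within distance $R$.

Apply Theorem 2(a) with budget $m$, and Theorem 2(b) with budget $\lfloor m/2\rfloor$ and $\alpha=1$. This gives

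$$
\frac1k\min_{|\mathcal D|\le m}\Omega(\mathcal D)\asymp\ell\Big(\frac km\Big)^{1/d}+\frac km .
$$

For $d\ge2$, distance dominates the cost up to about $\ell^{d/(d-1)}$ targets per driver. Beyond that point the load dominates.

**Example 2 (Distance alone is not enough).** In $\mathbb Z^2$, let $n\ge2$ and $h=\lceil\sqrt n\,\rceil$. Let $\mathcal T$ consist of a full $n\times n$ square and $h$ pairs of nodes, the two nodes of each pair being $3n^3$ apart. Place these $h+1$ groups at mutual distances of at least $5n^4$, and let $m=2h+1$.

Driving every paired node and one node of the square gives total distance at most $2n^3$ and radius at most $2n$. In an optimal median or center solution, therefore, no driver serves two groups or both nodes of a pair. Exactly one driver serves the square, and all others are at least $n^4$ away from it. Either all $n^2$ tokens of the square use that one driver, or one of them travels at least $n^4$ steps. In both cases $\tau\ge n^4/2$.

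Now start instead with one driver in each group, and add $h$ more by Lemma 5. This respects the same budget and gives

$$
\tau\le3hn^3+2n^3+k+4k^2/h=O(n^{7/2}).
$$

By Theorem 1, every optimal median or center solution has a volume cost that exceeds the optimum by a factor of order at least $k^{1/4}$.

## 5 Discussion and Conclusion

In a uniformly damped network with independently perturbed weights, the graph determines the order of the volume cost of any given driver set, through its total evacuation time. The location approach proposed in [1] is therefore valid for this metric once congestion is counted along with distance. On graphs of bounded degree, a median solution followed by tree splitting is enough.

The results have three limits. They concern the steady-state Gramian and give exponents only up to constant factors, so they do not recover the exact decay rate found for the chain in [1]. The upper bounds require random weights and can fail on an unperturbed lattice. Finally, the worst-case energy is not determined: the bounds in Corollary 2 differ by a factor of order $k/m$ and use different driver budgets. We do not know whether, for a fixed driver set, $\omega_k$ is at most $\theta_k$ times a polylogarithmic factor with high probability.
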